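\documentclass[12pt, reqno]{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1, #2}
\DeclarePairedDelimiterX{\norm}[1]{\lVert}{\rVert}{#1}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A short proof of the upper bound on the smallest singular value of signed random combinatorial matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
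\maketitle

\begin{abstract}
Consider the $n\times n$ matrix $M_n$ with independent rows, each uniform among the $\{-1,0,1\}$-vectors having exactly $d$ nonzero coordinates. We show that for all $1\le d\le n$ its smallest singular value satisfies
\[
\forall \varepsilon>0\qquad \Prob\left(s_n(M_n)>\frac{\sqrt d}{\varepsilon^2 n}\right)\le \sqrt2\,\varepsilon .
\]
This contains a theorem of Shi, Song, Yu, and Yu, who obtained the bound $C_p(\varepsilon+d^{-1/2})$ for $d=pn$ with fixed $p\in(0,1/2]$. The proof is self-contained and takes about a page: it resamples one row and computes two second moments. It needs no nets, no anti-concentration, and no estimate of the operator norm or of the singularity probability. Resampling several rows improves the right-hand side to $2^{1-1/(4\varepsilon^2)}$.
\end{abstract}

\section{Introduction}\label{sec1}

The smallest singular value of a real $n\times n$ matrix $A$ is
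\[
s_n(A)=\min_{x\in\bS^{n-1}}\norm{Ax}_2 .
\]
When the entries of $A$ are independent and identically distributed (i.i.d.) with mean zero and variance one, its typical size is $n^{-1/2}$. For Gaussian entries this is due to Edelman \cite{edelman} and Szarek \cite{szarek}. For subgaussian entries, Rudelson and Vershynin proved the lower bound in \cite{RVlower} and the upper bound in \cite{RVupper}. This note concerns the upper bound. Nguyen and Vu \cite{NV} and Wei \cite{wei} obtained exponential upper tails in the subgaussian case, and Tatarko \cite{tatarko} obtained a polynomial tail assuming only two moments. Recently, Fernandez and Polavarapu \cite{FP} proved an exponential tail for independent standardized entries that satisfy a uniform anti-concentration condition.

In combinatorial models the entries of a row are dependent. Fix integers $1\le d\le n$. The \emph{signed random combinatorial matrix} $M_n$ has $n$ independent rows, each chosen uniformly from the vectors in $\{-1,0,1\}^n$ whose support has size $d$. The \emph{unsigned} matrix $Q_n$ is defined in the same way with $\{0,1\}^n$. For $d=n/2$, lower bounds of order $n^{-1/2}$ were proved by Tran \cite{tran} for $s_n(Q_n)$ and by K.~Yu \cite{yu} for $s_n(M_n)$. In the other direction, for $d=pn$ with fixed $p\in(0,1/2]$, Shi, Song, K.~Yu, and T.~Yu \cite[Theorem 1.1]{SSYY} proved that
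\begin{equation}\label{eq:known}
\Prob\left(s_n(M_n)>\frac{\sqrt d}{\varepsilon^2 n}\right)\le C_p\left(\varepsilon+\frac1{\sqrt d}\right)\qquad\text{for all }\varepsilon>0,
\end{equation}
where $C_p$ depends only on $p$. The same estimate for $Q_n$ had been obtained by Li, Litvak, and T.~Yu \cite{LLY}.

The proofs in \cite{tatarko,LLY,SSYY} all follow the scheme of \cite{RVupper}. One applies $(M_n^T)^{-1}$ to a vector orthogonal to $n-1$ rows, and shows that many coordinates of the image are large. This requires a small ball estimate for a linear form with random coefficients. In \cite{SSYY} it is obtained from an operator norm bound, a net for the almost-constant vectors, and Tran's combinatorial least common denominator. The singularity estimate of \cite{yu} is also used. We give a proof that needs none of these ingredients.

\begin{theorem}\label{thm:main}
Let $1\le d\le n$ be integers, and let $M_n$ be the $n\times n$ signed random combinatorial matrix with $d$ nonzero entries in each row. Then for every $\varepsilon>0$,
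\[
\Prob\left(s_n(M_n)>\frac{\sqrt d}{\varepsilon^2 n}\right)\le\sqrt2\,\varepsilon .
\]
\end{theorem}

Thus \eqref{eq:known} holds with $C_p=\sqrt2$, without the term $1/\sqrt d$, and with no restriction on $d/n$.

\begin{remark}[Idea of the proof]
Take $n+1$ independent rows. The first $n$ of them and the last $n$ of them form two copies of $M_n$. Suppose that both copies have a large smallest singular value. Then a unit normal to the $n-1$ common rows has an expansion with small coefficients in each of the two bases. Subtracting these expansions gives a linear relation among the $n+1$ rows in which the first row typically has an unusually large weight. This is unlikely, because the rows play symmetric roles.
\end{remark}

\begin{remark}[Sources of the ideas]
Testing the inverse on a normal to $n-1$ rows is the idea of Rudelson and Vershynin \cite{RVupper}. Passing to two conditionally independent copies at the price of a square root is a standard decoupling device, familiar in random matrix theory from Costello, Tao, and Vu \cite{CTV}. It is also standard to compute the mean square of a coordinate of a unit vector from row symmetry. See, for example, He and Cheng \cite[Lemma 2.2]{HC}, who do so for a singular vector in their study of the lower tail. The step that we have not seen elsewhere is Lemma \ref{lem:two}, which allows these two devices to replace anti-concentration.
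\end{remark}

\subsection{Organization}
Section \ref{sec2} contains the two second moment computations, and Section \ref{sec3} contains a deterministic inequality. They are combined in Section \ref{sec4} to prove Theorem \ref{thm:main}. Section \ref{sec5}, which is not needed for that proof, extends the argument to the unsigned model and derives an exponential tail.

\section{Preliminaries}\label{sec2}

\subsection{Notation}
Throughout, $\ip{\cdot}{\cdot}$ and $\norm{\cdot}_2$ are the Euclidean inner product and norm, $\bS^{n-1}$ is the unit sphere of $\R^n$, $\norm{\cdot}$ is the operator norm, and $[n]=\{1,\dots,n\}$. If an $n\times n$ matrix $A$ has rows $x_1,\dots,x_n$, then $s_n(A)=s_n(A^T)$ gives
\begin{equation}\label{eq:coeff}
\norm[\Big]{\sum_{i=1}^n y_ix_i}_2\ge s_n(A)\norm{y}_2\qquad\text{for all }y\in\R^n .
\end{equation}

\subsection{Linear forms}
Let $X=(X(1),\dots,X(n))$ be a row of $M_n$. Each coordinate is nonzero with probability $d/n$, so $\E X(i)^2=d/n$. Changing the sign of one coordinate preserves the law of $X$, so $\E X(i)X(j)=0$ for $i\ne j$. Hence
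\begin{equation}\label{eq:iso}
\E\ip{X}{v}^2=\frac dn\qquad\text{for all }v\in\bS^{n-1}.
\end{equation}
The proof of Theorem \ref{thm:main} uses nothing else about the law of a row.

\subsection{Linear relations}

\begin{definition}\label{def:weights}
The \emph{weights} $w_1,\dots,w_{n+1}$ of vectors $x_1,\dots,x_{n+1}\in\R^n$ are defined as follows. If the vectors span $\R^n$, then up to scaling there is exactly one nonzero $c\in\R^{n+1}$ with $\sum_i c_ix_i=0$, and we put $w_i=|c_i|/\norm{c}_2$. Otherwise we put $w_i=0$ for all $i$.
\end{definition}

In both cases $\sum_i w_i^2\le1$, and permuting the vectors permutes their weights. The weights of $n+1$ i.i.d.\ random vectors therefore all have the same distribution, and so
\begin{equation}\label{eq:weight}
\E w_1^2\le\frac1{n+1}.
\end{equation}

\section{Matrices that share all but one row}\label{sec3}

\begin{lemma}\label{lem:two}
Let $x_1,\dots,x_{n+1}\in\R^n$ have weights $w_1,\dots,w_{n+1}$, and let $u\in\bS^{n-1}$ be orthogonal to $x_2,\dots,x_n$. Let $A$ be the matrix with rows $x_1,\dots,x_n$, and $A'$ the matrix with rows $x_2,\dots,x_{n+1}$. Then
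\[
\min\{s_n(A),s_n(A')\}\le 2\,w_1\,|\ip{x_1}{u}| .
\]
\end{lemma}

\begin{proof}
Denote the minimum by $m$. There is nothing to prove if $m=0$. If $m>0$, the rows of each matrix form a basis of $\R^n$, so we can write
\[
u=\sum_{i=1}^{n}y_ix_i=\sum_{i=2}^{n+1}z_ix_i .
\]
Put $y_{n+1}=z_1=0$, so that $y,z\in\R^{n+1}$. By \eqref{eq:coeff}, $\norm{y}_2\le1/m$ and $\norm{z}_2\le 1/m$. Taking the inner product of the first expansion with $u$ gives $y_1\ip{x_1}{u}=1$. The vector $c=y-z$ satisfies $\sum_ic_ix_i=0$ and $c_1=y_1\neq0$. Therefore
\[
w_1\,|\ip{x_1}{u}|=\frac{|y_1\ip{x_1}{u}|}{\norm{y-z}_2}=\frac1{\norm{y-z}_2}\ge\frac m2 . \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec4}

Let $X_1,\dots,X_n$ be the rows of $M_n$, and let $X_{n+1}$ be one more independent row with the same law. Let $M_n'$ be the matrix with rows $X_2,\dots,X_{n+1}$, and put
\[
m=\min\{s_n(M_n),s_n(M_n')\}.
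\]
Choose a unit vector $u$ orthogonal to $X_2,\dots,X_n$ as a function of these rows only. Then $u$ is independent of $X_1$, so $\E\ip{X_1}{u}^2=d/n$ by \eqref{eq:iso}. Let $w_1$ be the first weight of $X_1,\dots,X_{n+1}$. Lemma \ref{lem:two}, the Cauchy--Schwarz inequality, and \eqref{eq:weight} give
\begin{equation}\label{eq:mean}
\E m\le 2\left(\E w_1^2\right)^{1/2}\left(\E\ip{X_1}{u}^2\right)^{1/2}\le\frac{2\sqrt d}{n}.
\end{equation}

Fix $s>0$ and let $q=\Prob(s_n(M_n)>s\mid X_2,\dots,X_n)$. Singular values do not depend on the order of the rows. Hence, conditionally on $X_2,\dots,X_n$, the variables $s_n(M_n)$ and $s_n(M_n')$ are independent and have the same law. By the inequalities of Jensen and Markov,
\begin{equation}\label{eq:decouple}
\Prob(s_n(M_n)>s)^2=(\E q)^2\le\E q^2=\Prob(m>s)\le\frac{\E m}{s}.
\end{equation}
For $s=\sqrt d/(\varepsilon^2n)$ the right-hand side is at most $2\varepsilon^2$ by \eqref{eq:mean}. Taking square roots proves the theorem. \qed

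\section{Extensions}\label{sec5}

\subsection{The unsigned model}

A nonzero mean costs only a constant factor. This recovers the upper bound of \cite{LLY} and extends it to every $d$.

\begin{proposition}\label{prop:unsigned}
Let $n\ge2$ and $1\le d\le n$. Then for every $\varepsilon>0$,
\[
\Prob\left(s_n(Q_n)>\frac{\sqrt d}{\varepsilon^2 n}\right)\le2\varepsilon .
\]
\end{proposition}

\begin{proof}
Repeat Section \ref{sec4} with $Q_n$ in place of $M_n$. Only the estimate of $\E\ip{X_1}{u}^2$ changes. The covariance matrix of a row is $\frac{d(n-d)}{n(n-1)}$ times the orthogonal projection onto $(1,\dots,1)^\perp$. Its norm is thus at most $d/n$, and its trace is at most $d$. Let $\mu=\E X_1$ and $\bar X=\frac1{n-1}\sum_{i=2}^nX_i$. Since $u$ is orthogonal to $\bar X$, we have $|\ip{\mu}{u}|\le\norm{\bar X-\mu}_2$. Consequently,
\[
\E\ip{X_1}{u}^2\le\frac dn+\E\ip{\mu}{u}^2\le\frac dn+\frac d{n-1}\le\frac{3d}n .
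\]
The right-hand side of \eqref{eq:decouple} is now at most $2\sqrt3\,\varepsilon^2\le4\varepsilon^2$.
\end{proof}

\subsection{An exponential tail}

We now resample $k$ rows, and replace the two factors in Lemma \ref{lem:two} by $k\times k$ determinants. Projections onto the orthogonal complement of $n-k$ of the vectors are also used in \cite{wei,FP}, where they are combined with small ball estimates.

\begin{proposition}\label{prop:exp}
Let $\sigma>0$, and let $A$ be an $n\times n$ matrix whose rows are independent copies of a random vector $X\in\R^n$ with $\E\ip{X}{v}^2\le\sigma^2$ for all $v\in\bS^{n-1}$. Then
\[
\Prob\left(s_n(A)>\frac{t\sigma}{\sqrt n}\right)\le2^{1-t/4}\qquad\text{for }0<t\le2n .
\]
Moreover, $\Prob(s_n(M_n)>t\sqrt d/n)\le2^{1-t/4}$ for all $1\le d\le n$ and all $t>0$.
\end{proposition}

\begin{proof}
The second claim follows from the first and \eqref{eq:iso}, because $s_n(M_n)\le\sqrt d$ always holds by \eqref{eq:coeff}. In the first claim we may assume $t\ge2$, so that $k=\lfloor t/2\rfloor\in[n]$.

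Let $X_1,\dots,X_{n+k}$ be independent copies of $X$. Let $A$ have rows $X_1,\dots,X_n$, let $A'$ have rows $X_{k+1},\dots,X_{n+k}$, and put $m=\min\{s_n(A),s_n(A')\}$. For a matrix $B$, write $B_S$ for the submatrix formed by the rows with indices in $S$.

Using the Gram--Schmidt process, choose an $n\times k$ matrix $U$ with orthonormal columns orthogonal to $X_{k+1},\dots,X_n$, as a measurable function of these vectors. Let $Z$ be the $k\times k$ matrix with columns $U^TX_1,\dots,U^TX_k$. Given $U$, these columns are i.i.d., and their second moment matrix $\Sigma$ has norm at most $\sigma^2$. The classical computation of the second moment of a determinant gives
\begin{equation}\label{eq:Z}
\E\left[(\det Z)^2\mid U\right]=\sum_{\pi,\tau}\operatorname{sgn}(\pi)\operatorname{sgn}(\tau)\prod_{j=1}^k\Sigma_{\pi(j)\tau(j)}=k!\det\Sigma\le k!\,\sigma^{2k},
\end{equation}
where $\pi$ and $\tau$ run over the permutations of $[k]$.

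If $X_1,\dots,X_{n+k}$ span $\R^n$, let $W$ be an $(n+k)\times k$ matrix whose columns form an orthonormal basis of $L=\{c\in\R^{n+k}:\sum_ic_iX_i=0\}$. Otherwise let $W=0$. The numbers $(\det W_S)^2$ with $|S|=k$ do not depend on the choice of basis. They all have the same distribution by symmetry, and their sum is $\det(W^TW)\le1$ by the Cauchy--Binet formula. Hence
\begin{equation}\label{eq:W}
\E(\det W_{[k]})^2\le\binom{n+k}{k}^{-1}\le\frac{k!}{n^k}.
\end{equation}

Suppose that $m>0$, and consider the $(n+k)\times k$ matrices
\[
Y=\begin{pmatrix}(A^T)^{-1}U\\0\end{pmatrix},\qquad
Y'=\begin{pmatrix}0\\((A')^T)^{-1}U\end{pmatrix}.
\]
Both have norm at most $1/m$. The columns of $Y-Y'$ lie in $L$, so $Y-Y'=WR$ for a $k\times k$ matrix $R$ with $\norm{R}\le2/m$. Since $Y'_{[k]}=0$, we have $Y_{[k]}=W_{[k]}R$. Since $U^TA^T=(Z\ \ 0)$, we also have $ZY_{[k]}=U^TU=\mathbf I_k$. Thus $ZW_{[k]}R=\mathbf I_k$, and taking determinants yields
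\[
m^k\le2^k\,|\det Z|\,|\det W_{[k]}| .
\]
This is trivially true when $m=0$ as well. By the Cauchy--Schwarz inequality, \eqref{eq:Z}, and \eqref{eq:W}, we get $\E m^k\le k!\,(2\sigma/\sqrt n)^k$.

Finally, argue as in \eqref{eq:decouple}, conditioning on $X_{k+1},\dots,X_n$ and applying Markov's inequality to $m^k$:
\[
\Prob\left(s_n(A)>\frac{t\sigma}{\sqrt n}\right)^2\le\Prob\left(m>\frac{t\sigma}{\sqrt n}\right)\le k!\left(\frac2t\right)^k\le\frac{k!}{k^k}\le2^{1-k}\le2^{2-t/2}.
\]
Here $k!/k^k\le2^{1-k}$ follows by induction from $(1+1/k)^k\ge2$.
\end{proof}

\begin{remark}
A bound that is uniform in $n$ and $d$ cannot decay faster than exponentially in $t$. For $d=1$, the matrix $M_n$ is a signed permutation matrix with probability $n!/n^n\ge e^{-n}$, and then $s_n(M_n)=1$. So $\Prob(s_n(M_n)>t\sqrt d/n)\ge e^{-2t}$ at $t=n/2$.
\end{remark}

\end{document}
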